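\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\M{\mathcal M}\def\E{\mathcal E}\def\D{\mathcal D}
\def\F{\mathcal F}\def\Rm{\mathcal R}\def\G{\mathcal G}
\def\Ex{\mathbb E}\def\p{\mathsf p}
\def\snr{\mathrm{snr}}\def\loc{\mathrm{loc}}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\dist}{dist}

\title[Denoise Vector Diffusion Maps by Landmarks]{Denoise Vector Diffusion Maps by Landmarks:\\ the Threshold for Recovering a Connection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
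Landmark accelerated vector diffusion maps (LA-VDM) learn a connection on a $d$-dimensional manifold from alignments between $n$ data points and $m$ landmarks at bandwidth $\epsilon$. Their existing theory takes the alignments to be exact. We multiply each alignment by an independent, frame-invariant random rotation with mean about $\theta I$; for example, all but a fraction $\theta$ of the alignments may be uniformly random. For $d\ge2$ we show that, up to powers of $\log(1/\epsilon)$, the threshold for recovering the connection is
\[
\theta^2\sqrt{nm}\,\epsilon^{d/2}=1 .
\]
Above it, iterated averaging of transport through landmarks recovers any smooth metric connection uniformly, together with the noiseless LA-VDM spectrum. Polylogarithmically many landmarks per bandwidth ball suffice. Below it, for von Mises--Fisher and similar noise, no estimator is asymptotically correlated with the truth. LA-VDM applied to the raw alignments can fail polynomially far above the threshold.
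\end{abstract}

\maketitle

\section{Introduction}

In many datasets, two similar samples can be compared only after one is rotated onto the other. Images in cryo-electron microscopy are the standard example: two images with nearby viewing directions agree up to an in-plane rotation. Under a manifold model, such rotations are parallel transports of a connection. Vector diffusion maps (VDM) assemble them into the graph connection Laplacian, whose spectrum converges to that of the connection Laplacian \cite{SW12,SW17}. In practice each rotation is estimated from two noisy samples, and many of the estimates are wrong \cite{SZSH}.

Tsui, Wu, Wu and Yeh \cite{LAVDM} accelerate VDM by aligning the $n$ data points only with $m$ landmarks. Their algorithm, LA-VDM, extends the landmark diffusion of \cite{ShenWu}, and one reason to prefer it to sparsification is robustness to noise. Their analysis, however, assumes accurate alignments. It gives pointwise convergence when $m\epsilon^{d/2+2}\gg\log n$, where $\epsilon$ is the bandwidth and $d$ is the dimension. This leaves a basic question. How wrong can the alignments with the landmarks be before the connection is lost?

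Three difficulties arise. First, the required accuracy is high. Two different smooth connections have transports that differ only by order $\sqrt\epsilon$ between neighbors, so errors of order one must be reduced to $o(\sqrt\epsilon)$. Second, the connection is curved, so there is no global frame to synchronize to. Third, a data point sees few landmarks, and possibly none of its alignments is correct.

Earlier work does not meet these difficulties together. El Karoui and Wu \cite{EKW} compare noisy and clean graph connection Laplacians in operator norm. Such a comparison controls eigenvectors only when the perturbation is below the spectral gap, which has order $\epsilon$. The theory of synchronization tolerates large noise on complete graphs \cite{Singer11}, treats grids \cite{AMMSS}, and exploits cycle consistency \cite{LS}, but there the true connection has trivial holonomy. We know of no earlier result that recovers a curved connection from noise of order one on a graph of polylogarithmic degree.

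Our contribution has two parts. First, we give a two-stage denoising algorithm whose cost is below the $O(nm^2)$ budget of LA-VDM. For $d\ge2$ it recovers the connection once $m\epsilon^{d/2}$ and
\begin{equation}\label{eq:snr}
\snr:=\theta^2\sqrt{nm}\,\epsilon^{d/2}
\end{equation}
exceed a power of $\log(1/\epsilon)$, where $\theta$ measures the quality of one alignment. Second, we show that no algorithm succeeds for all noise laws of quality $\theta$ when $\snr$ is below a negative power of $\log(1/\epsilon)$. The quantity \eqref{eq:snr} is the signal-to-noise ratio of a single bandwidth ball. Thus, up to logarithms, learning the global curved geometry takes no more signal than synchronizing one ball. For example, let $m=\sqrt n$ and let $m\epsilon^{d/2}$ be a large power of $\log n$. Then a fraction $n^{-1/8}$ of correct alignments suffices, up to logarithms, although a typical data point then has no correct alignment at all.

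The paper is organized as follows. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:thm} states the model, the main results (Theorems~\ref{thm:upper} and~\ref{thm:lower}), and their consequences for LA-VDM. Section~\ref{sec:bg} collects background, and Sections~\ref{sec:lin} and~\ref{sec:proof} contain the proofs.

\section{Landmark Denoising of a Connection}\label{sec:alg}

Let $x_1,\dots,x_n\in\mathbb R^p$ be the data and $z_1,\dots,z_m\in\mathbb R^p$ the landmarks. Throughout,
\[
h=\sqrt\epsilon,\qquad R=\log(1/\epsilon),\qquad K(x,y)=e^{-|x-y|^2/\epsilon}\,\mathbf 1\{|x-y|\le Rh\}.
\]
We observe an alignment $\Omega_{ik}\in O(q)$ whenever $|x_i-z_k|\le4Rh$.

\subsection{Review of LA-VDM}
Let $W_{ik}=K(x_i,z_k)\mathbf 1\{|x_i-z_k|\le Rh/2\}$ and fix $\alpha,\beta\in[0,1]$. The two normalizations of \cite{LAVDM} are
\[
d_Z(k)=\sum_{i,l}W_{ik}W_{il},\qquad d_X(i)=\sum_{j,k}W_{ik}\,d_Z(k)^{-\beta}\,W_{jk}.
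\]
Put $a_{ik}=d_X(i)^{-\alpha}W_{ik}d_Z(k)^{-\beta/2}$ and $D_i=\sum_{j,k}a_{ik}a_{jk}$. LA-VDM computes the singular value decomposition of the block matrix
\begin{equation}\label{eq:A}
\mathbf A[i,k]=D_i^{-1/2}a_{ik}\,\Omega_{ik}.
\end{equation}
It embeds $x_i$ through inner products of the $i$-th blocks of the left singular vectors. The embedding does not depend on the frame used at $x_i$.

\subsection{Proposed algorithm}
Two landmarks form an \emph{edge} if they are within distance $Rh$. A \emph{discrete connection} assigns $U_{kl}\in O(q)$ to each edge, with $U_{lk}=U_{kl}^\top$ and $U_{kk}=I$. We write $\Pol$ for the orthogonal factor in the polar decomposition, with any fixed measurable choice for singular matrices.

\emph{Stage 1: local initialization.} Split the data into two halves by the parity of the index. Choose a maximal $Rh$-separated set of landmarks. The \emph{patch} of a chosen landmark consists of all data points and landmarks within $2Rh$ of it. In each patch form two block matrices, indexed by its landmarks and with zero diagonal blocks:
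\[
G_j[k,l]=\sum_{x_i\text{ in the patch and in half }j}\Omega_{ik}^\top\Omega_{il},\qquad k\ne l,\quad j=1,2 .
\]
Let $P$ project onto the top $q$ eigenvectors of $G_1$. For each unordered edge fix a patch containing both endpoints, and set
\begin{equation}\label{eq:init}
U^0_{kl}=\Pol\big((G_2PG_2)[k,l]\big).
\end{equation}

\emph{Stage 2: iterated landmark transport.} Replace each transport by the average of its detours through the landmarks:
\begin{equation}\label{eq:Phi}
\Phi(U)_{kl}=\Pol\Big(\sum_jK(z_k,z_j)K(z_j,z_l)\,U_{kj}U_{jl}\Big).
\end{equation}
The output after $J$ rounds is $\widehat U=\Phi^J(U^0)$. To embed the data, run LA-VDM with $\Omega_{ik}$ replaced by $\widehat U_{l(i)k}$, where $z_{l(i)}$ is the landmark nearest to $x_i$.

\subsection{Computational complexity}
In the setting of Section~\ref{sec:thm}, Stage~1 costs $O(nm^2(Rh)^{2d})$. One round of Stage~2 costs $O(m^3(Rh)^{2d})$, and we use $J\le h^{-2}$ rounds. For $d\ge2$ the total is $o(nm^2)$.

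\subsection{Relation with existing methods}
The sum in \eqref{eq:Phi} is the two-step transport that LA-VDM forms once, implicitly. Here it is projected and iterated. On a cubical lattice this idea is APE smearing \cite{APE}, a relative of the Wilson flow \cite{Luscher,Wilson}; see \cite{CSAS} for discrete Yang--Mills energies in data analysis. Deleting the diagonal of a Gram matrix, and a threshold given by a geometric mean, are familiar from the bipartite block model \cite{FP}. The main new step is the analysis of Stage~2 on an irregular point cloud from rough initial data.

\section{Asymptotic Behavior under the Manifold Setup}\label{sec:thm}

\subsection{Mathematical model and sampling scheme}

\begin{assumption}\label{asp:1}
$\M\subset\mathbb R^p$ is a smooth, closed, connected submanifold of dimension $d\ge2$, and $\E\to\M$ is a real vector bundle of rank $q$ with a smooth metric and a smooth metric connection. The data and the landmarks are i.i.d.\ samples from positive Lipschitz densities $p_X$ and $p_Z$, and $m\le n\le e^{R^2}$.
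\end{assumption}

For nearby $x,y$, let $V_{xy}:\E_y\to\E_x$ be parallel transport along the shortest geodesic. Each sampled point $x$ carries an unknown orthonormal frame $u_x:\mathbb R^q\to\E_x$.

\begin{assumption}\label{asp:2}
$\Omega_{ik}=u_{x_i}^{-1}\,\Xi_{ik}V_{x_iz_k}\,u_{z_k}$. Given the points and frames, the $\Xi_{ik}\in O(\E_{x_i})$ are independent, each has a law invariant under conjugation by $O(\E_{x_i})$, and $\Ex\,\Xi_{ik}=\theta_{ik}I$ with $0<\theta\le\theta_{ik}\le C_0\theta$.
\end{assumption}

Conjugation invariance says that the noise prefers no frame. One example is the outlier model, in which $\Xi_{ik}=I$ with probability $\theta_{ik}$ and $\Xi_{ik}$ is Haar distributed otherwise. Another is the von Mises--Fisher law, with density proportional to $e^{\vartheta\operatorname{tr}\Xi}$ on $O(q)$. For in-plane rotations the condition says that the angular error is symmetric. The laws may vary from pair to pair, and $\theta$ may tend to zero with $\epsilon$.

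The algorithm commutes with changes of frame, so we use the frames to identify matrices with maps between fibers. A \emph{gauge transformation} is a family $\gamma_x\in O(\E_x)$, acting by $(\gamma\cdot U)_{xy}=\gamma_xU_{xy}\gamma_y^{-1}$.

\begin{definition}
The error of a discrete connection $U$ is
\[
\dist(U,V)=\min_\gamma\Big\{\max_k|\gamma_{z_k}-I|+\frac1{\sqrt\epsilon}\max_{\mathrm{edges}}|\gamma\cdot U-V|\Big\}.
\]
\end{definition}

The first term asks that the frames be right. The second asks that transport be right on the scale at which smooth connections differ. In particular, the product of $U$ along any path of $O(\epsilon^{-1/2})$ edges is within $O(\dist(U,V))$ of the true transport, so holonomies around macroscopic loops are recovered.

\subsection{Transport via a landmark}
The difference $V_{xz}V_{zy}-V_{xy}$ is smooth and vanishes when $z=x$ or $z=y$. Hence
\begin{equation}\label{eq:hol}
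|V_{xz}V_{zy}-V_{xy}|\le C\,|x-z|\,|z-y| .
\end{equation}
For neighbors this is $O(\epsilon)$. The bound $O(\epsilon^{3/2})$ stated in \cite[Lemma 3.3]{LAVDM} does not hold for individual detours: on the unit sphere, the two transports differ by a rotation through the area of the triangle. We use only \eqref{eq:hol}.

\subsection{Recovery above the threshold}

\begin{theorem}\label{thm:upper}
There is $\nu=\nu(d)$ such that, under Assumptions~\ref{asp:1} and~\ref{asp:2}, the following holds for all sufficiently small $\epsilon$. Suppose that $m\epsilon^{d/2}\ge R^\nu$ and that $t=(J+1)\epsilon$ satisfies
\[
\snr^{-1/2}\le t\le R^{-3\nu}.
\]
Then, with probability at least $1-Cm^{-2}$,
\[
\dist(\widehat U,V)\le R^\nu\sqrt t .
\]
\end{theorem}

So the connection is recovered whenever $\snr\ge R^{7\nu}$. The choice $J+1=\lceil\snr^{-1/2}/\epsilon\rceil$ gives error at most $R^\nu(\snr^{-1/4}+\sqrt\epsilon)$. The choice $J+1=\lfloor R^{-3\nu}/\epsilon\rfloor$ gives error at most $R^{-\nu/2}$ and needs no knowledge of the noise.

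We outline the proof. Near the threshold, Stage~1 guarantees only an error that is a negative power of $R$, far larger than $\sqrt\epsilon$. After gauge fixing, Stage~2 is a nonlinear perturbation of a heat equation for functions on edges. We show that $j$ rounds reduce the error by a factor $j^{-1/2}$, up to logarithms. For this, the nonlinear terms must average out as the noise does. Locality of the iteration makes distant terms independent, and an approximate reflection symmetry shows that they produce no drift.

\subsection{Impossibility below the threshold}

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{asp:1} and~\ref{asp:2} hold, let $m\epsilon^{d/2}\ge R^\nu$, and let the frames be independent and uniformly random. Suppose that, with $\varrho=C_1\theta<1$,
\begin{equation}\label{eq:lr}
\mathbb P(\Xi_{ik}\in A)\le\frac{1+\varrho}{1-\varrho}\,\mathbb P(-\Xi_{ik}\in A)\quad\text{for all }i,k\text{ and all Borel sets }A .
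\end{equation}
There is $c>0$ such that, if $\snr\le cR^{-d}$, the following holds with probability at least $1-Cm^{-2}$ over the points. For every edge with $k\ne l$ and every estimator $U_{kl}\in O(q)$,
\[
\Ex\,\tfrac1q\operatorname{tr}\big(U_{kl}^\top\,u_{z_k}^{-1}V_{z_kz_l}u_{z_l}\big)\le(m\epsilon^{d/2})^{-1/2}.
\]
The estimator may know the manifold, the connection and the noise law.
\end{theorem}

The right side tends to $0$, whereas recovery would make the left side tend to $1$. Condition \eqref{eq:lr} holds for random sign flips and for von Mises--Fisher noise with $0<\vartheta\le1$. It does not hold when the inliers are exactly correct. Thus the two theorems determine the threshold for von Mises--Fisher noise, and the worst-case threshold over Assumption~\ref{asp:2}, up to powers of $R$. We have not optimized these powers, and we do not treat noise in the positions of the points.

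\begin{remark}
The assumption $d\ge2$ is necessary. On a circle with $n=m$, take two constant $SO(2)$ connections with different holonomy, and angular noise with density $(1+2\theta\cos\varphi)/2\pi$, where $\theta\le1/4$. There are $O(m^2Rh)$ alignments. Each contributes $O(\theta^2R^2h^2)$ to the Kullback--Leibler divergence between the two models. The total is $O(R^3\,\snr\cdot mh\cdot h)$. It tends to $0$ when $\snr$ and $mh$ are any fixed powers of $R$.
\end{remark}

\subsection{Consequences for LA-VDM}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of \eqref{eq:A} with exact alignments, and $\widehat\sigma_j$ those with the denoised alignments. The spectrum of the connection Laplacian appears in $1-\sigma_j$ at scale $\epsilon$, so we put
\[
\ell_j=\sqrt{(1-\sigma_j)/\epsilon},\qquad\widehat\ell_j=\sqrt{(1-\widehat\sigma_j)/\epsilon}.
\]

\begin{corollary}\label{cor:spec}
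In the setting of Theorem~\ref{thm:upper} put $\eta=CR^\nu\sqrt t$. With the same probability, $|\widehat\ell_j-\ell_j|\le\eta$ for all $j$, $\alpha$ and $\beta$. If $\ell_{j+1}-\ell_j\ge g>0$, the projectors onto the top $j$ right singular vectors differ by at most $C\eta(1+1/g)$. The same holds for the left singular vectors after a change of frame at each data point, which does not affect the embedding.
\end{corollary}

Without denoising, the picture is different.

\begin{proposition}\label{prop:fail}
Let Assumptions~\ref{asp:1} and~\ref{asp:2} hold, with $m\epsilon^{d/2}\ge R^\nu$, $n\ge R^\nu m$ and $\theta^2m\epsilon^{d/2}\to0$. For every $\alpha,\beta$, the matrix \eqref{eq:A} built from the raw alignments satisfies
\[
\big\|m(2\pi\epsilon)^{d/2}\mathbf A^\top\mathbf A-\operatorname{diag}\big(p_Z(z_k)^{-1}I_q\big)\big\|\to0\quad\text{in probability.}
\]
\end{proposition}

For nonconstant $p_Z$, the leading right singular vectors therefore concentrate where landmarks are sparsest, whatever the connection. So in the window
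\[
(nm)^{-1/2}\ll\theta^2\epsilon^{d/2}\ll m^{-1},
\]
understood up to logarithms, raw LA-VDM fails and denoised LA-VDM succeeds.

\appendix
\renewcommand{\thesection}{SI.\arabic{section}}

\section{Necessary background}\label{sec:bg}

Constants $C,c$ may depend on the manifold, the connection, the densities, $C_0$ and $C_1$. We write $X\preceq Y$, or $X=O_\preceq(Y)$, if $|X|\le CR^aY$ with $a$ depending only on $d$. These exponents never depend on $\nu$, which is chosen last. A quantity is $O(h^\infty)$ if it is $O(h^s)$ for every $s$; an example is $e^{-cR^2}$.

\subsection{Quoted results}
Besides the Hoeffding and Davis--Kahan inequalities, we use the following.
\begin{enumerate}[(F1)]
\item \cite[Theorem 2]{GGHS} Take $m$ i.i.d.\ points from a density on $\M$ bounded above and below. With probability $1-Cm^{-2}$, $\M$ can be partitioned into $m$ cells of probability $1/m$, one for each point and contained in the ball of radius $Cm^{-1/d}\log m$ around it.
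\item \cite{Carne} If $T$ is a self-adjoint contraction, then $T^k$ is within $2e^{-R^2/2}$ in norm of a polynomial in $T$ of degree at most $R\sqrt k$.
\item \cite{HM} Let a Markov kernel satisfy $P\mathsf v\le\frac12\mathsf v+C$ for some $\mathsf v\ge0$. Suppose $P(y,\cdot)$ dominates a fixed measure of mass $c$ whenever $\mathsf v(y)\le5C$. Then $P^k$ converges geometrically to its invariant law in the norm $\sup|f|/(1+\mathsf v)$, with constants depending only on $C$ and $c$.
\item \cite[Theorem 1.6]{Tropp} Let $Z_i$ be independent $d_1\times d_2$ matrices with $\|Z_i\|\le L$, and let $\|\sum\Ex Z_iZ_i^\top\|$ and $\|\sum\Ex Z_i^\top Z_i\|$ be at most $\sigma^2$. Then $\|\sum(Z_i-\Ex Z_i)\|\le C(\sigma\sqrt s+Ls)$ with probability $1-(d_1+d_2)e^{-s}$.
\item \cite{Hopf} If the entries of a square matrix lie in $[a,A]\subset(0,\infty)$, its eigenvalues satisfy $|\lambda_2|\le\frac{A-a}{A+a}\lambda_1$.
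\item \cite{AB} Put independent uniform signs $\varsigma_v$ on the vertices of a finite graph. On each edge observe the product of the two signs, flipped independently with probability $(1-\varrho)/2$. Then $\Ex\big[\Ex[\varsigma_u\varsigma_v\mid\text{observations}]^2\big]$ is at most the probability that $u$ and $v$ are connected in bond percolation with parameter $\varrho^2$.
\end{enumerate}

We apply (F1) to the landmarks and to each half of the data, and fix points for which it holds. From now on the points are not random. The cells have radius at most $\tau h$, where $\tau=CR^{2-\nu/d}$. Hence a ball of radius $r\in[h/2,1]$ centered on $\M$ contains $\asymp mr^d$ landmarks and $\asymp nr^d$ points of each half.

\subsection{Cochains on the landmarks}
Below, $x,y,z$ denote landmarks. For $j=0,1,2$, a \emph{$j$-simplex} is an ordered $(j+1)$-tuple of landmarks, repetitions allowed, with mutual distances at most $Rh$. We regard it as located at its barycenter. A \emph{$j$-cochain} is an alternating function on $j$-simplices. Linear operators act entrywise on matrix-valued cochains. An operator has \emph{range} $r$ if it couples only simplices within distance $r$.

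Let $\mu$ be the empirical measure of the landmarks. Let $\omega$ be the probability measure proportional to $K(x,y)K(y,z)K(z,x)\mu^{\otimes3}$. Under $\omega$, let $\p_{xy}$ be the law of $z$ given $(x,y)$, and $\pi_x$ the law of $y$ given $x$. Completing the square gives
\[
Z_{xy}:=\int K(x,z)K(z,y)\,\mu(dz)\asymp h^de^{-|x-y|^2/2h^2}
\]
and, on the respective supports,
\begin{equation}\label{eq:gauss}
\p_{xy}(dz)\asymp h^{-d}e^{-2|z-\frac{x+y}2|^2/h^2}\mu(dz),\qquad
\pi_x(dy)\asymp h^{-d}e^{-3|x-y|^2/2h^2}\mu(dy).
\end{equation}
For a $j$-cochain $u$ put
\[
\|u\|_2^2=\frac1{(j+1)!}\int|u|^2d\omega,\qquad\|u\|_\loc=\sup_oh^{-d/2}\|\mathbf 1_{B(o,h)}u\|_2 .
\]
Then $\|u\|_2\le C\|u\|_\loc\le C\|u\|_\infty$. The coboundaries and their adjoints are
\begin{align*}
\delta\phi(x,y)&=\phi(y)-\phi(x),&\delta^*a(x)&=\int a(y,x)\,\pi_x(dy),\\
\delta a(x,y,z)&=a(x,y)+a(y,z)+a(z,x),&\delta^*f(x,y)&=\int f(x,y,z)\,\p_{xy}(dz).
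\end{align*}
On $1$-cochains set $\D a=(\delta a,\delta^*a)$ and $T=I-\D^*\D$. Explicitly,
\begin{equation}\label{eq:T}
Ta(x,y)=\int a(x,z)\,(\p_{xy}-\pi_x)(dz)+\int a(z,y)\,(\p_{xy}-\pi_y)(dz).
\end{equation}
Thus $I-T$ is a normalized Hodge Laplacian \cite{HJ}; see \cite{LWZ} for Dirichlet forms of such operators on point clouds. The operators $T$, $\D$ and $\D^*$ have range $Rh$ and are bounded on $L^\infty$.

\begin{lemma}\label{lem:contr}
$T$ is a self-adjoint contraction on $L^2$.
\end{lemma}

\begin{proof}
The Markov operator $P_x(y,\cdot)=\p_{xy}$ is reversible with respect to $\pi_x$. Its kernel with respect to $\pi_x$ is proportional to $K(y,z)/(Z_{xy}Z_{xz})$. Without the cutoff in $K(y,z)$, this kernel is positive semidefinite. The squared Hilbert--Schmidt norm of the part removed by the cutoff is at most
\[
Ch^{-2d}\iint_{|y-z|>Rh}e^{-(|x-y|^2+|x-z|^2+4|y-z|^2)/2h^2}\mu(dy)\mu(dz)=O(h^\infty).
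\]
So $P_x\ge-\frac12$. The quadratic form of $I-\delta^*\delta$ is $\int\phi(y)\phi(z)\,d\omega$ in degree $0$ and $\int a(x,y)a(x,z)\,d\omega$ in degree $1$. Conditioning on $x$ shows that $I-\delta^*\delta\ge-I$ in both degrees. Since $\delta\delta=0$, the two summands of $\D^*\D=\delta^*\delta+\delta\delta^*$ have orthogonal ranges. Hence $0\le\D^*\D\le2$.
\end{proof}

\section{Heat estimates on the edges}\label{sec:lin}

The operator $T$ has no maximum principle. The following estimates replace it.

\begin{proposition}\label{prop:lin}
There is $\nu_1=\nu_1(d)$ such that the following hold if $\tau\le R^{-\nu_1}$ and $h\sqrt{k+1}\le R^{-\nu_1}$.
\begin{enumerate}[(a)]
\item As operators on $L^\infty$,
\[
\|T^k\|\preceq1,\quad\|\D T^k\|+\|T^k\D^*\|\preceq(k+1)^{-1/2},\quad\|\D T^k\D^*\|\preceq(k+1)^{-1}.
\]
\item $\|T^ka\|_\infty\preceq((k+1)h^2)^{-d/4}\|a\|_2+e^{-ck}\|a\|_\infty$.
\item If $a$ vanishes within distance $R^4h\sqrt{k+1}$ of an edge $e$, then $|T^ka(e)|\le O(h^\infty)\|a\|_\infty$.
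\end{enumerate}
\end{proposition}

We first prove the locally averaged versions
\begin{equation}\label{eq:loc}
\begin{gathered}
\|T^k\|_{\loc}\preceq1,\qquad\|\D T^k\|_\loc+\|T^k\D^*\|_\loc\preceq(k+1)^{-1/2},\\
\|T^ka\|_\loc\preceq((k+1)h^2)^{-d/4}\|a\|_2 ,
\end{gathered}
\end{equation}
where the norms in the first line are operator norms for $\|\cdot\|_\loc$.

\subsection{A model on the torus}
In the model, simplices are tuples in $\mathbb R^d$ modulo simultaneous translation by $\mathbb Z^d$. Let $\omega_0$ be the probability measure on triangles with density proportional to $e^{-(|x-y|^2+|y-z|^2+|z-x|^2)/h^2}$. For a positive symmetric function $\Theta$, define the norms, $\delta^*$, $\D$ and $T$ as above from $\Theta\omega_0$. An index $0$ refers to $\Theta=1$.

\begin{lemma}\label{lem:torus}
There is $\nu_0=\nu_0(d)$ such that, if $\eta:=\sup|\Theta-1|\le R^{-\nu_0}$, then in the model $\|T\|_2\le1$ and \eqref{eq:loc} holds for $k+1\le h^{-2}$.
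\end{lemma}

\begin{proof}
\emph{Step 1: the spectrum of $T_0$.} We localize at a vertex, as in Garland's method \cite{Garland}. Decompose under translations, and take a mode $a(x,x+hv)=e^{i\xi\cdot x}\hat a(v)$ with $\xi\in2\pi\mathbb Z^d$. Here $v\sim N(0,I/3)$. The operator $P_x$ is the transition $v\mapsto v/2+N(0,I/4)$, which multiplies Hermite polynomials of degree $j$ by $2^{-j}$. Let $\Pi$ project onto constants, and write $\hat a=w\cdot v+r$ with $r$ orthogonal to the linear functions. By \eqref{eq:T},
\[
\|a\|_2^2=\tfrac12\|\hat a\|^2,\qquad\langle a,T_0a\rangle=\langle\hat a,(P_x-\Pi)\hat a\rangle .
\]
Therefore $T_0\ge0$ and $\langle a,(I-T_0)a\rangle\ge\frac14\|r\|^2$. The antisymmetry of $a$ reads
\[
(1-e^{ih\xi\cdot v})\,w\cdot v=-r(v)-e^{ih\xi\cdot v}r(-v).
\]
A Gaussian integral shows that the left side has squared norm at least $\frac23|w|^2(1-e^{-h^2|\xi|^2/6})$. So $\|r\|^2\ge c\min(h^2|\xi|^2,1)\|\hat a\|^2$, and on this mode
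\[
0\le T_0\le1-c\min(h^2|\xi|^2,1).
\]

\emph{Step 2: the case $\Theta=1$.} Let $A$ be one of $T_0^k$, $\sqrt{k+1}\,\D_0T_0^k$ and $\sqrt{k+1}\,T_0^k\D_0^*$. By Step~1, its norm on the mode $\xi$ is at most $Ce^{-ck\min(h^2|\xi|^2,1)}$. Use Cauchy--Schwarz over the modes $|\xi|\le1/h$, and $\|\cdot\|_\loc\le h^{-d/2}\|\cdot\|_2$ for the others. This gives
\begin{equation}\label{eq:flat}
\|Au\|_\loc\le C((k+1)h^2)^{-d/4}\|u\|_2 .
\end{equation}
Next, delete from $\delta u(s)$ each face whose barycenter is farther than $Rh$ from that of the simplex $s$. Given the face, this displacement is Gaussian with variance $O(h^2)$. So $\delta$ changes by $O(h^\infty)$ in $L^2$ operator norm. By (F2), $A$ is within $O(h^\infty)$ of an operator of range $CR^2h\sqrt{k+1}$. To estimate $Au$ near a point we may thus restrict $u$ to a ball of that radius. The restriction has $L^2$ norm $\preceq((k+1)h^2)^{d/4}\|u\|_\loc$, and \eqref{eq:flat} yields $\|A\|_\loc\preceq1$.

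\emph{Step 3: perturbation.} Let $\dagger$ denote the adjoint for $\omega_0$, and let $[A]=\max(\|A\|_\loc,\|A^\dagger\|_\loc)$, with the norms of $\omega_0$. This norm is submultiplicative. Fix a degree $j\in\{0,1\}$, and put $\Delta=\delta^*\delta$ and $F_k=\delta(I-\Delta)^k$ on $j$-cochains. Then $F_k=\delta T^k$ for $j=1$ and $F_k=T^k\delta$ for $j=0$. By Step~2, $[F^0_k]\le\Lambda(k+1)^{-1/2}$ for some $\Lambda$ with $1\le\Lambda\preceq1$.

Let $\Theta_j$ be the ratio of the marginals of $\Theta\omega_0$ and $\omega_0$ on $j$-simplices, so that $|\Theta_j-1|\le\eta$. We have $F_k^*=\Theta_j^{-1}F_k^\dagger\Theta_{j+1}$ and
\[
\Delta-\Delta_0=(1-\Theta_j)\Delta+\delta^\dagger(\Theta_{j+1}-1)\delta .
\]
Telescoping gives
\[
F_k^0-F_k=\sum_{i<k}\Big(F^0_{k-1-i}(1-\Theta_j)\,\delta^*F_i+F^0_{k-1-i}\delta^\dagger(\Theta_{j+1}-1)F_i\Big).
\]
With $i'=\lfloor i/2\rfloor$ and $i''=\lceil i/2\rceil$, we have $\delta^*F_i=F_{i'}^*F_{i''}$ and $F_i^0\delta^\dagger=F^0_{i'}F_{i''}^{0\dagger}$. Suppose that $[F_i]\le2\Lambda(i+1)^{-1/2}$ for $i<k$. Then
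\[
[F_k-F_k^0]\le C\eta\Lambda^3\sum_{i<k}\Big(\frac1{(k-i)^{1/2}(i+1)}+\frac1{(k-i)(i+1)^{1/2}}\Big)\le\frac{C\eta\Lambda^3R}{(k+1)^{1/2}} .
\]
For large $\nu_0$ this closes the induction. It proves the second bound in \eqref{eq:loc}, and shows that $\D T^k$ and $T^k\D^*$ differ from their flat versions by $O_\preceq(\eta(k+1)^{-1/2})$. Since
\[
T^k=I-\sum_{i<k}(T^{i'}\D^*)(\D T^{i''}),
\]
we get $\|T^k-T_0^k\|_\loc\preceq\eta$, and hence the first bound.

Finally, $\|\delta\|_2^2\le(1+\eta)/(1-\eta)\le2$, so $\|T\|_2\le1$. Let $N_k$ be the norm of $T^k$ from $L^2$ to $\|\cdot\|_\loc$. Write $T^k=T_0^{k''}T^{k'}+(T^{k''}-T_0^{k''})T^{k'}$ and use \eqref{eq:flat}. For large $\nu_0$,
\[
N_k\le C((k+1)h^2)^{-d/4}+2^{-d}N_{\lfloor k/2\rfloor},\qquad N_0\le h^{-d/2}.
\]
The third bound follows by induction.
\end{proof}

\subsection{Transfer to the landmarks}

\begin{lemma}\label{lem:transfer}
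Under the hypotheses of Proposition~\ref{prop:lin}, \eqref{eq:loc} holds on the landmarks.
\end{lemma}

\begin{proof}
Fix $o\in\M$ and put $r=R^{3-\nu_1}$. Identify $B(0,4r)\subset T_o\M$ with a ball in the torus. For $\xi$ in this ball, let $\mathsf t(\xi)$ be the landmark whose cell contains $\exp_o\xi$. Let $\rho=1+O(r)$ be the density of $p_Z\,dV/p_Z(o)$ in normal coordinates. Away from the boundary of the ball, $\mathsf t$ pushes $\rho\,d\xi$ forward to $\mu/p_Z(o)$.

Call a model simplex \emph{good} if its vertices lie in the ball and their images under $\mathsf t$ form a simplex. On good triangles, replace the Gaussian weight of $\omega_0$ by the pull-back of $K(x,y)K(y,z)K(z,x)$ times $\rho^{\otimes3}$. Keep the weight elsewhere. This defines $\Theta$ with $|\Theta-1|\le CR^2(\tau+r)$, so Lemma~\ref{lem:torus} applies if $\nu_1$ is large.

For a cochain $u$ supported in $B(o,3r)$, let $\iota u=u\circ\mathsf t$ on good simplices and $\iota u=0$ elsewhere. The $L^2$ and local norms of $u$ and $\iota u$ are comparable. Given a good vertex or edge in this region, a random model triangle containing it fails to be good with probability $O(h^\infty)$, by the Gaussian tails. It follows that
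\begin{equation}\label{eq:intertwine}
\|\delta\iota u-\iota\delta u\|_2+\|\delta^*\iota u-\iota\delta^*u\|_2\le O(h^\infty)\|u\|_2 .
\end{equation}
Indeed, the first difference vanishes on good simplices, and on the others only good faces contribute. Both terms of the second vanish off the good simplices, and on those the two conditional laws agree up to factors $1+O(h^\infty)$.

Let $u$ be a $1$-cochain supported in $B(o,r)$. By Lemma~\ref{lem:contr} and (F2), for $i\le k$ the part of $T^iu$ outside $B(o,2r)$ has norm $O(h^\infty)\|u\|_2$. Apply \eqref{eq:intertwine} to the remaining part and telescope. Since both versions of $T$ are contractions,
\[
\|T^k\iota u-\iota T^ku\|_2\le O(h^\infty)\|u\|_2 .
\]
By (F2) again, the part of any input outside $B(o,r/2)$ affects the outputs in \eqref{eq:loc} on $B(o,h)$ by $O(h^\infty)$ times its $L^2$ norm. So the model bounds give \eqref{eq:loc} on $B(o,h)$, uniformly in $o$.
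\end{proof}

\subsection{From local averages to the supremum}
Put $\kappa(s)=1+\operatorname{diam}(s)/h$ and $\|u\|_*=\sup|u|/\kappa^3$. Then $\|u\|_*\le\|u\|_\infty\preceq\|u\|_*$.

\begin{lemma}\label{lem:LY}
There is an integer $k_0$, independent of $h$, such that
\begin{align*}
\|T^{k_0}a\|_*&\le\tfrac12\|a\|_*+C\|a\|_\loc,\\
\|\delta T^{k_0}a\|_*&\le\tfrac12\|\delta a\|_*+C\|\delta a\|_\loc+O(h^\infty)\|a\|_\infty .
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:T}, $T$ is a signed sum of four Markov kernels. Each keeps one endpoint and redraws the other. There is a similar formula for $f=\delta a$. Draw $z'\sim\p_{xy}$, $x'\sim\p_{yz}$ and $y'\sim\p_{zx}$ independently. Then $\delta Ta(x,y,z)$ is the mean circulation of $a$ around the hexagon $x,z',y,x',z,y'$. The three new points form a triangle except with probability $O(h^\infty)$. Extending $f$ by zero to other triples, we obtain, up to $O(h^\infty)\|a\|_\infty$,
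\[
\delta Ta(x,y,z)=\Ex\big[f(x,z',y')+f(z',y,x')+f(y',x',z)+f(x',y',z')\big].
\]
So in both cases the $k_0$-th iterate is a sum of $4^{k_0}$ words in four kernels, applied to $u=a$ or to $u=f$.

First take the words that keep a given vertex $x$ throughout. For $a$ they add up to $(P_x^{k_0}-\pi_x)a(x,\cdot)$. For $f$ there is one such word, equal to $(P_x\otimes P_x)^{k_0}f(x,\cdot,\cdot)$ up to $O(h^\infty)\|a\|_\infty$. Moreover $(\pi_x\otimes\pi_x)f(x,\cdot,\cdot)=0$ by antisymmetry. By \eqref{eq:gauss}, $P_x$ satisfies (F3) with $\mathsf v(y)=|y-x|^3/h^3$ and a minorizing measure proportional to $\mu|_{B(x,h)}$. So does $P_x\otimes P_x$, with $\mathsf v(y)+\mathsf v(z)$. For large $k_0$, these words therefore contribute at most $\frac14\kappa^3\|u\|_*$ in total.

Each remaining word redraws every vertex. Under each kernel, the new diameter is at most half the old one, plus $h$ times a variable with bounded moments. So these words contribute at most
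\[
4^{k_0}\big(4\cdot8^{-k_0}\kappa^3+C\big)\|u\|_* .
\]
Fix $k_0\ge5$ as required above. This bound is at most $\frac14\kappa^3\|u\|_*$ once $\kappa$ exceeds a constant $\kappa_0$.

Let $\kappa\le\kappa_0$. For a large constant $C'$, the trajectories that move farther than $C'h$ contribute at most $\frac14\|u\|_*$. Each final vertex is drawn from a conditional law bounded by $Ch^{-d}\mu$. So on the other trajectories, the final simplex has density at most $Ch^{-d}$ with respect to the corresponding marginal of $\omega$. They contribute at most $C\|u\|_\loc$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Iterating Lemma~\ref{lem:LY} gives
\[
\|T^ka\|_*\le Ce^{-ck}\|a\|_\infty+C\sum_{i\le k}e^{-c(k-i)}\|T^ia\|_\loc .
\]
Together with \eqref{eq:loc}, this proves (b) and the bounds for $T^k$ and $T^k\D^*$. The second inequality of the lemma gives the bound for $\delta T^k$ in the same way. For the other component of $\D$, note that $\delta^*T^{k+1}a(x)=\int\delta^*T^ka\,d\pi_x$, which is at most $C\|\delta^*T^ka\|_\loc$. The bound for $\D T^k\D^*$ follows by composition.

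In (c), $T^ka(e)=0$ if $k\le R^2$. Otherwise let $j=\lfloor R^2\rfloor$, and let $v$ be the restriction of $T^{k-j}a$ to the edges within $R^3h$ of $e$. Then $T^ka(e)=T^jv(e)$. We have $\|v\|_2\le O(h^\infty)\|a\|_\infty$ by (F2) and $\|v\|_\infty\preceq\|a\|_\infty$ by (a). Now apply (b).
\end{proof}

\section{Proof of Main Theorems}\label{sec:proof}

Until the end of the proof of Theorem~\ref{thm:upper}, put
\[
\lambda=\sqrt t=h\sqrt{J+1}\le R^{-3\nu/2}.
\]
Then $h\le\lambda(i+1)^{-1/2}$ for $i\le J$. For large $\nu$, Proposition~\ref{prop:lin} applies up to time $J$.

\subsection{Gauge fixing}
Embed $\E$ isometrically in a trivial bundle $\M\times\mathbb R^N$, with orthogonal projections $\varpi_x$ onto the fibers. Maps $\E_y\to\E_x$ become $N\times N$ matrices vanishing on $\E_y^\perp$, and $|V_{xy}-\varpi_x|\le C|x-y|$. Write $\sk X=(X-X^\top)/2$. If $U$ is a discrete connection, then $\sk U$ is a matrix-valued $1$-cochain.

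We use a discrete form of the DeTurck--Donaldson gauge fixing \cite{Don}. It appears only in the analysis. For two discrete connections $U$ and $V$ put
\begin{gather*}
\Gamma_{xyz}=U_{xy}U_{yz}U_{zx}-\varpi_x,\qquad f_{xyz}=\tfrac13\sk(\Gamma_{xyz}+\Gamma_{yzx}+\Gamma_{zxy}),\\
\phi_x=\sk\int V_{xy}U_{yx}\,\pi_x(dy),\qquad\Psi_V(U)=e^{\phi}\cdot\Phi(U).
\end{gather*}
The function $f$ is alternating. Put $\F(U,V)=(f,\phi)$, and define $\Rm$ by
\begin{equation}\label{eq:step}
\sk\Psi_V(U)=\sk U-\D^*\F(U,V)+\Rm(U,V).
\end{equation}
Whenever the sums in \eqref{eq:Phi} are invertible, we have $\Phi(\gamma\cdot U)=\gamma\cdot\Phi(U)$ and
\begin{equation}\label{eq:equiv}
\Psi_{\gamma\cdot V}(\gamma\cdot U)=\gamma\cdot\Psi_V(U).
\end{equation}

In the next lemma, the hypotheses and the suprema $\|\cdot\|$ refer to the simplices within $3Rh$ of the one at which the conclusion is evaluated.

\begin{lemma}\label{lem:step}
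Let $U,V,\tilde U,\tilde V$ be discrete connections whose values at each edge $(x,y)$ are within $\alpha$ of $\varpi_x$, where $\alpha$ is below a small constant. Let $\zeta\ge\alpha^2+\|\F(\tilde U,\tilde V)\|$, and put
\[
u=\sk(U-\tilde U),\qquad v=\sk(V-\tilde V),\qquad b=u-v .
\]
Then $|U-\tilde U|\le2|u|$, $|\Psi_V(U)_{xy}-\varpi_x|\le C\alpha$, and
\begin{align*}
|\F(U,V)-\F(\tilde U,\tilde V)-\D b|&\le C\big(\alpha\|b\|+\alpha\|v\|+\|\delta v\|\big),\\
|\Rm(U,V)-\Rm(\tilde U,\tilde V)|&\le C\big(\alpha\|\D b\|+\alpha\|\delta v\|+\zeta\|b\|+\zeta\|v\|\big).
\end{align*}
For the true transport, $|\F(V,V)|\le C(Rh)^2$ and $|\Rm(V,V)|\le C(Rh)^3$.
\end{lemma}

\begin{proof}
Let $e=U_{xy}-\tilde U_{xy}$. Then $eU_{yx}+\tilde U_{xy}e^\top=0$ and $e=e\varpi_y$, so $|e+e^\top|\le2\alpha|e|$. Thus $U-\tilde U=u+O(\alpha|u|)$, and likewise for $V-\tilde V$. Expanding the products gives
\begin{equation}\label{eq:lin}
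\Gamma-\tilde\Gamma=\delta u+O(\alpha\|u\|),\qquad\phi-\tilde\phi=\delta^*b+O(\alpha\|u\|+\alpha\|v\|).
\end{equation}
Since $\delta u=\delta b+\delta v$, the estimate for $\F$ follows.

Next, $|\Gamma|+|\phi|\le C\alpha$. With $\bar\Gamma=\int\Gamma_{xyz}\,\p_{xy}(dz)$,
\[
\int U_{xz}U_{zy}\,\p_{xy}(dz)=(\varpi_x+\bar\Gamma^\top)U_{xy}.
\]
Near $0$ we have $\Pol(I+X)=I+\sk X+\mathcal Q(X)$, where $\mathcal Q$ is smooth and $O(|X|^2)$. Hence $Y=\Phi(U)_{xy}$ satisfies $|Y-\varpi_x|\le C\alpha$ and $|Y-\tilde Y|\le C\|u\|$. This gives the bound on $\Psi_V(U)$.

Also $\Gamma_{yzx}=U_{yx}\Gamma_{xyz}U_{xy}$ and $\Gamma_{zxy}=U_{zx}\Gamma_{xyz}U_{xz}$. With $X=\sk\Gamma_{xyz}$, it follows that $\Rm_{xy}$ is the skew part of
\begin{multline*}
\int\Big(\tfrac13\big(X+U_{yx}XU_{xy}+U_{zx}XU_{xz}\big)-XU_{xy}\Big)\p_{xy}(dz)\\
+\mathcal Q(\bar\Gamma^\top)U_{xy}+\big(e^{\phi_x}Ye^{-\phi_y}-Y-\phi_x+\phi_y\big).
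\end{multline*}
Regard this as a function of the fiber endomorphisms $(\Gamma,\phi)$ and of $(U,Y)$. It vanishes when $(\Gamma,\phi)=0$. Its derivative in $(\Gamma,\phi)$ is $O(\alpha)$, and its derivative in $(U,Y)$ is $O(\|\Gamma\|+\|\phi\|)$. Since $\varpi_x+\Gamma$ is orthogonal on $\E_x$, we have $\Gamma=f+O(\alpha^2)$. So $\|\tilde\Gamma\|+\|\tilde\phi\|\le C\zeta$. Now change $(\Gamma,\phi)$ to $(\tilde\Gamma,\tilde\phi)$ using \eqref{eq:lin}, and then change $(U,Y)$. This gives the estimate for $\Rm$. For the pair $(V,V)$ we have $\phi=0$, and $|\Gamma|\le C(Rh)^2$ by \eqref{eq:hol}.
\end{proof}

Put $L_j=R^7h\sqrt{j+1}$. The next lemma says that $j$ rounds are stable and see essentially only a ball of radius $L_j$.

\begin{lemma}\label{lem:local}
Let $U^{i+1}=\Psi_V(U^i)$ and $\tilde U^{i+1}=\Psi_{\tilde V}(\tilde U^i)$, and define $b_i$ and $v$ as in Lemma~\ref{lem:step}. Let $j\le J$. Suppose that for $i<j$ the hypotheses of that lemma hold on $B(o,L_j)$ with
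\begin{equation}\label{eq:tame}
\alpha_i\preceq\lambda(i+1)^{-1/2},\qquad\zeta_i\preceq\lambda(i+1)^{-1}.
\end{equation}
Let $\varepsilon$ bound $|b_0|$, $|v|$ and $\sqrt{j+1}\,|\delta v|$ on $B(o,L_j)$. Then $|b_i|\preceq\varepsilon+O(h^\infty)$ on $B(o,L_j/2)$ for all $i\le j$.
\end{lemma}

\begin{proof}
By \eqref{eq:step}, $b_{i+1}=Tb_i+\D^*g_i+r_i$. Here $-g_i$ and $r_i$ are the two differences estimated in Lemma~\ref{lem:step}. They are $O(1)$ everywhere. For $r\le L_j$, let $Y(r)$ be the largest value of $|b_i|$ and $\sqrt{i+1}\,|\D b_i|$ on $B(o,r)$ for $i\le j$. On $B(o,r-3Rh)$,
\[
|g_i|\preceq(\lambda Y(r)+\varepsilon)(i+1)^{-1/2},\qquad|r_i|\preceq(\lambda Y(r)+\varepsilon)(i+1)^{-1}.
\]
Insert these bounds in
\[
b_k=T^kb_0+\sum_{i<k}T^{k-1-i}(\D^*g_i+r_i),
\]
and in the same formula with $\D$ applied. Use Proposition~\ref{prop:lin}(a) for the inputs inside the ball and (c) for those outside. The sums over $i$ cost only a factor $CR$. Hence
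\[
Y\big(r-2R^4h\sqrt{j+1}\big)\le O_\preceq(\varepsilon)+O_\preceq(\lambda)\,Y(r)+O(h^\infty).
\]
For large $\nu$ the coefficient of $Y(r)$ is at most $1/2$. Iterate $\lfloor R^3/4\rfloor$ times, starting from $Y(L_j)\le C/h$.
\end{proof}

\subsection{The initialization}
Fix a landmark $o$ and $s_o\in O(\E_o)$. Put $s_x=V_{xo}s_oV_{ox}$ for $x$ in a fixed small ball of $\M$ around $o$, and $s_x=I$ elsewhere. By \eqref{eq:hol}, for $Rh\le L\le L_J$,
\begin{equation}\label{eq:sV}
|(s\cdot V-V)_{xy}|\le CLRh\qquad\text{if }x,y\in B(o,2L),\ |x-y|\le4Rh .
\end{equation}
Put $(s\Xi)_{ik}=s_{x_i}\Xi_{ik}s_{x_i}^{-1}$. By Assumption~\ref{asp:2}, $s\Xi$ has the same law as $\Xi$.

\begin{lemma}\label{lem:init}
The estimator $U^0=U^0(\Xi)$ has the following properties.
\begin{enumerate}[(i)]
\item Its value on an edge depends only on the $\Xi_{ik}$ with $x_i$ within $4Rh$ of that edge.
\item With probability $1-e^{-R^3}$, $\|U^0-V\|_\infty\preceq\lambda^2$.
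\item For each fixed $o$, $s_o$ and $j\le J$, with probability $1-e^{-R^3}$,
\[
|U^0(s\Xi)-s\cdot U^0(\Xi)|\preceq L_jh\qquad\text{on }B(o,L_j).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds by construction. Fix a patch. It has $N_Z\asymp m(Rh)^d$ landmarks, and each half has $\asymp N_X:=n(Rh)^d$ points in it. Use frames obtained by transport from its center, so that $V=I+O(R^2h^2)$. Put $H=\theta^2N_XN_Z$.

Let $B,B'$ be deterministic arrays of $q\times q$ blocks of norm at most $1$. Consider the block rows $A_i=(\Xi_{ik}B_{ik})_k$ and $A_i'=(\Xi_{ik}B'_{ik})_k$. Let $G(B,B')$ be the sum of $A_i^\top A'_i$ over one half, with its diagonal blocks deleted. The deleted blocks are deterministic. Both $A_i$ and $A_i'$ satisfy
\[
\|A_i\|^2\le N_Z,\qquad\|\Ex A_i^\top A_i\|\le1+C_0^2\theta^2N_Z .
\]
Apply (F4) with $L=N_Z$, $\sigma^2=CN_XN_Z(1+\theta^2N_Z)$ and deviation parameter $R^4$. For a fixed unit vector $w$, apply it also to the $k$-th block of $A_i^\top A_i'w$, for which $L$ and $\sigma$ are smaller by the factor $\sqrt{N_Z}$. Both $\theta^2\sqrt{N_XN_Z}$ and $\theta^2N_X$ are at least $c\,\snr\ge c\lambda^{-4}$. So, with probability $1-e^{-cR^4}$, for all $k$,
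\begin{equation}\label{eq:bern}
\|G-\Ex G\|\preceq\lambda^2H,\qquad|((G-\Ex G)w)[k]|\preceq\lambda^2HN_Z^{-1/2}.
\end{equation}
The blocks of $\Ex G$ are $O(H/N_Z)$. On the same event, therefore,
\begin{equation}\label{eq:bern2}
\|G\|\le CH,\qquad|(Gw)[k]|\le CHN_Z^{-1/2}.
\end{equation}

Take $B=B'=V$. Up to blocks of size $O(R^2h^2H/N_Z)$ we have $\Ex G_j=M_j\otimes I_q$. Here $M_j$ has zero diagonal and off-diagonal entries $\sum_i\theta_{ik}\theta_{il}\asymp H/N_Z$. Filling in the diagonal changes $M_1$ by $O(H/N_Z)$ in norm. So by (F5) its top eigenvalue and its spectral gap are $\asymp H$. The eigenvalue equation shows that its unit Perron vector $y$ has entries $\asymp N_Z^{-1/2}$. By Davis--Kahan, $P=YY^\top$ with $Y^\top Y=I_q$ and $\|Y-y\otimes I_q\|\preceq\lambda^2$.

The matrix $Y$ is independent of $G_2$. Applying \eqref{eq:bern} to its columns gives
\[
(G_2Y)[k]=(M_2y)_k\big(I+O_\preceq(\lambda^2)\big),\qquad(M_2y)_k\asymp HN_Z^{-1/2}.
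\]
Since $(G_2PG_2)[k,l]=(G_2Y)[k]\,(G_2Y)[l]^\top$, a union bound over the patches proves (ii).

For (iii), equivariance shows that $s\cdot U^0(\Xi)$ is the estimator computed from the noise $s\Xi$ and the transports $V'=s\cdot V$. The estimator $U^0(s\Xi)$ uses the same noise and the transports $V$. By \eqref{eq:sV}, $|V-V'|\le\varepsilon:=CL_jRh$ on the relevant patches. Write
\[
G(V,V)-G(V',V')=G(V-V',V)+G(V',V-V').
\]
Applying \eqref{eq:bern2} with $(V-V')/\varepsilon$ as one of the arrays gives $\|G_1-G_1'\|\le C\varepsilon H$. So we can choose $Y'$, using only the first half of the data, with $\|Y-Y'\|\le C\varepsilon$. Now apply \eqref{eq:bern2} to both terms of $(G_2-G_2')Y+G_2'(Y-Y')$. It gives
\[
|(G_2Y-G_2'Y')[k]|\le C\varepsilon HN_Z^{-1/2}.
\]
Since $\Pol$ is Lipschitz near $I$, (iii) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
The use of approximate locality to obtain independence follows an idea from stochastic homogenization \cite{GO}. For the continuum Yang--Mills flow with rough random data, compare \cite{CC}.

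A \emph{box} is a product of half-open intervals in $\mathbb R^p$ with endpoints in $h\mathbb Z$. Only its intersection with a fixed bounded cube matters, so there are $O(h^{-2p})$ boxes. They are closed under intersection. For a box $S$, let $U^{S,0}$ equal $U^0$ on the edges located in $S$ and $V$ on the others. Put
\[
U^{S,i+1}=\Psi_V(U^{S,i}),\qquad a^S_i=\sk(U^{S,i}-V).
\]
We define an event $\G$ below, and prove by induction on $j\le J$ that for all $S$ and all $\Xi\in\G$,
\begin{equation}\label{eq:W}
\|U^{S,j}-V\|_\infty\le\lambda(j+1)^{-1/2},\qquad\|\D a^S_j\|_\infty\le\lambda(j+1)^{-1}.
\end{equation}

\emph{Step 1: the error equation.} Put
\[
g^S_i=\D a_i^S-\F(U^{S,i},V),\qquad\xi^S_0=a^S_0,\qquad\xi^S_{i+1}=\Rm(U^{S,i},V).
\]
By \eqref{eq:step},
\begin{equation}\label{eq:duh}
a^S_j=\sum_{i\le j}T^{j-i}\xi^S_i+\sum_{i<j}T^{j-1-i}\D^*g^S_i .
\end{equation}
Suppose that Lemma~\ref{lem:init}(ii) holds and that \eqref{eq:W} holds before time $j$. Apply Lemma~\ref{lem:step} with $\tilde U=\tilde V=V$, $\alpha=CR\lambda(i+1)^{-1/2}$ and $\zeta=C\alpha^2$. It gives a number $\Lambda\preceq1$, independent of $j$, such that the terms in \eqref{eq:duh} satisfy
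\begin{equation}\label{eq:forcing}
\|g^S_i\|_\infty\le\Lambda\lambda^2(i+1)^{-1},\qquad\|\xi^S_i\|_\infty\le\Lambda\lambda^2(i+1)^{-3/2}.
\end{equation}
In particular $\|\F(U^{S,i},V)\|_\infty\le2\lambda/(i+1)$, so \eqref{eq:tame} holds before time $j$. By Proposition~\ref{prop:lin}(a), the terms $g_i^S$, and the terms $\xi^S_i$ with $i>j/2$, contribute $O_\preceq(\lambda^2(j+1)^{-1/2})$ to \eqref{eq:duh}. The other terms require cancellation.

\emph{Step 2: the good event.} For each $i$, tile $\mathbb R^p$ by boxes $Q$ that are cubes of a common side between $2L_i$ and $3L_i$. Let $Q^+$ be the concentric cube of three times the side. Define
\[
X^S_{i,Q}=\mathbf 1_Q\,\xi_i^{S\cap Q^+}
\]
if this cochain is bounded by $\Lambda\lambda^2(i+1)^{-3/2}$, and $X^S_{i,Q}=0$ otherwise. By Lemma~\ref{lem:init}(i), it depends only on the noise within $4Rh$ of $Q^+$. So for fixed $S$ and $i$, these variables split into $5^p$ families of independent variables.

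Fix an edge $e$ and $i\le j/2$. Let $c_Q$ be the maximum of $T^{j-i}w(e)$ over scalar cochains with $|w|\le\mathbf 1_Q$, attained at $w_Q$. Put $\Sigma^2=\sum_Qc_Q^2$. The cochain $w=\sum_Qc_Qw_Q$ has $\|w\|_\infty\le\Sigma$ and $\|w\|_2\le CL_i^{d/2}\Sigma$, and $T^{j-i}w(e)=\Sigma^2$. Proposition~\ref{prop:lin}(b) therefore gives
\[
\Sigma\preceq\Big(\frac{i+1}{j+1}\Big)^{d/4}\le\Big(\frac{i+1}{j+1}\Big)^{1/2}.
\]
This is the step that needs $d\ge2$. By Hoeffding's inequality, with probability $1-Ce^{-cR^4}$,
\begin{equation}\label{eq:hoef}
\Big|\sum_QT^{j-i}\big(X^S_{i,Q}-\Ex X^S_{i,Q}\big)(e)\Big|\preceq\frac{\lambda^2}{(i+1)(j+1)^{1/2}} .
\end{equation}
Let $\G$ be the event that Lemma~\ref{lem:init}(ii) holds and that \eqref{eq:hoef} holds for all $S,i,j,e$. There are at most $e^{3R^2}$ such choices, so $\mathbb P(\G)\ge1-2e^{-R^3}$. The definition of $\G$ does not use the induction hypothesis.

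\emph{Step 3: the error is nearly deterministic.} Assume \eqref{eq:W} before time $j$, and let $\Xi\in\G$. The runs for $S$ and for $S\cap Q^+$ start from the same values on $Q^+$. Lemma~\ref{lem:local} with $\varepsilon=0$, followed by Lemma~\ref{lem:step}, shows that
\[
\mathbf 1_Q\xi_i^S=\mathbf 1_Q\xi_i^{S\cap Q^+}+O(h^\infty).
\]
By \eqref{eq:forcing}, the first term on the right equals $X^S_{i,Q}$. Summing \eqref{eq:hoef} over $i$ and using Step~1, we obtain
\begin{equation}\label{eq:det}
a^S_j=\bar a^S_j+O_\preceq\big(\lambda^2(j+1)^{-1/2}\big)\ \text{ on }\G,\qquad
\bar a^S_j:=\sum_{i\le j/2}\sum_QT^{j-i}\,\Ex X^S_{i,Q}.
\end{equation}
The cochain $\bar a_j^S$ is deterministic, and its values are skew matrices.

\emph{Step 4: the deterministic part is small.} Fix an edge $(o,y)$ and $s_o\in O(\E_o)$. Since $s\Xi$ has the law of $\Xi$, there is a realization with $\Xi\in\G$ and $s\Xi\in\G$ for which Lemma~\ref{lem:init}(iii) holds. We compare
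\[
U^i=U^{S,i}(s\Xi)\qquad\text{and}\qquad\tilde U^i=s\cdot U^{S,i}(\Xi).
\]
The first is a run of $\Psi_V$. By \eqref{eq:equiv}, the second is a run of $\Psi_{s\cdot V}$. They satisfy \eqref{eq:tame} on $B(o,L_j)$, because $s$ is uniformly smooth there and $|\Gamma|$ and $|\phi|$ are gauge invariant.

By \eqref{eq:sV} and Lemma~\ref{lem:init}(iii), $|b_0|+|v|\preceq L_jh$ on this ball. The cochain $v=\sk(V-s\cdot V)$ is the restriction of an antisymmetric function with bounded second derivatives, so $|\delta v|\le C(Rh)^2$. Lemma~\ref{lem:local} gives
\[
|b_j(o,y)|\preceq h^2\sqrt{j+1}\le\lambda^2(j+1)^{-1/2}.
\]
Here
\[
b_j(o,y)=a^S_j(s\Xi)(o,y)-\sk\big(s_o\,(U^{S,j}(\Xi)-V)_{oy}\,s_y^\top\big).
\]
We have $|s_y-s_o|\le CRh$. Also $|U^{S,j}-V|\preceq\lambda(j+1)^{-1/2}$, by the bound on $\Psi_V$ in Lemma~\ref{lem:step}, or by Lemma~\ref{lem:init}(ii) if $j=0$. Since $h\le\lambda$, we may replace $s_y$ by $s_o$. Applying \eqref{eq:det} to both $\Xi$ and $s\Xi$ now yields
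\[
\bar a^S_j(o,y)=s_o\,\bar a^S_j(o,y)\,s_o^\top+O_\preceq\big(\lambda^2(j+1)^{-1/2}\big).
\]
This statement is deterministic and holds for every $s_o$. Average it over the $2^q$ diagonal sign matrices in an orthonormal basis of $\E_o$. A skew matrix has zero diagonal, so the first term on the right averages to zero. Together with \eqref{eq:det}, this proves
\begin{equation}\label{eq:gain}
\|U^{S,j}-V\|_\infty\le2\|a^S_j\|_\infty\preceq\lambda^2(j+1)^{-1/2}\qquad\text{on }\G .
\end{equation}

\emph{Step 5: conclusion.} The bound \eqref{eq:gain} also holds at time $j'=\lfloor j/2\rfloor$. Restart \eqref{eq:duh} at $j'$ and apply $\D$. By Proposition~\ref{prop:lin}(a) and \eqref{eq:forcing},
\[
\|\D a^S_j\|_\infty\preceq\frac{\|a^S_{j'}\|_\infty}{(j+1)^{1/2}}+\sum_{j'\le i<j}\Big(\frac{\|g^S_i\|_\infty}{j-i}+\frac{\|\xi^S_{i+1}\|_\infty}{(j-i)^{1/2}}\Big)\preceq\frac{\lambda^2}{j+1}.
\]
The implied constants do not depend on $j$. Both estimates gain a factor $\lambda\le R^{-3\nu/2}$ over \eqref{eq:W}, so the induction closes when $\nu$ is large.

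Finally, take a box $S$ containing all edges. Then $U^{S,J}=\gamma\cdot\Phi^J(U^0)$, where $\gamma$ is the product of the $J$ gauge transformations $e^{\phi}$. By Step~1, $|\gamma-I|\le\sum_{i<J}2\lambda/(i+1)\preceq\lambda$. By \eqref{eq:gain}, $\|U^{S,J}-V\|_\infty\preceq\lambda^2(J+1)^{-1/2}=\lambda h$. Hence $\dist(\widehat U,V)\preceq\sqrt t$. The failure probability is at most $Cm^{-2}+2e^{-R^3}\le Cm^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Reveal every frame up to its sign. The remaining signs $\varsigma_v$ are independent and uniform. Observing $\Omega_{ik}$ is then equivalent to observing $\varsigma_{x_i}\varsigma_{z_k}\Xi_{ik}$. Let $P_\pm$ be the laws of $\pm\Xi_{ik}$. By \eqref{eq:lr},
\[
Q_\pm=\frac{(1+\varrho)P_\pm-(1-\varrho)P_\mp}{2\varrho}
\]
are probability measures, and $P_\pm=\frac{1+\varrho}2Q_\pm+\frac{1-\varrho}2Q_\mp$. So the alignments can be simulated from the observations in (F6), on the bipartite graph of observed pairs.

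In this graph, landmarks have degree at most $N_X=Cn(Rh)^d$, and data points have degree at most $N_Z=Cm(Rh)^d$. Two given landmarks are joined by at most $N_X^jN_Z^{j-1}$ paths of length $2j$. For small $c$,
\[
\varrho^4N_XN_Z\le CR^{2d}\,\snr^2\le\tfrac12 .
\]
The two landmarks are therefore connected in the percolation with probability at most $N_Z^{-1}\sum_{j\ge1}2^{-j}=N_Z^{-1}$. The quantity in the theorem has the form $\Ex[\varsigma_{z_k}\varsigma_{z_l}\psi]$, where $|\psi|\le1$ and $\psi$ is a function of the observations and the revealed information. By (F6) and Cauchy--Schwarz, it is at most $N_Z^{-1/2}\le(m\epsilon^{d/2})^{-1/2}$. \qed

\subsection{Proof of Corollary~\ref{cor:spec}}
Let $\gamma$ attain $\dist(\widehat U,V)$. Work in the given frames, and extend $\gamma$ to the data by $\gamma_{x_i}=V_{x_iz_{l(i)}}\gamma_{z_{l(i)}}$. By \eqref{eq:hol}, the transformed denoised alignments are within $\eta h$ of the exact ones. The transformation does not change singular values.

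Put $c_k=\sum_ia_{ik}$. For any alignments $\Omega$, define an operator on pairs of fields $X$ on the data and $Y$ on the landmarks by
\[
B_\Omega(X,Y)(i,k)=\sqrt{a_{ik}c_k}\,\big(D_i^{-1/2}X_i-c_k^{-1}\Omega_{ik}Y_k\big).
\]
Since $\sum_ka_{ik}c_k=D_i$ and $\sum_ia_{ik}c_k=c_k^2$,
\[
B_\Omega^\top B_\Omega=I-\begin{pmatrix}0&\mathbf A\\\mathbf A^\top&0\end{pmatrix},\qquad\|B_\Omega-B_{\Omega'}\|\le\max|\Omega-\Omega'| .
\]
The smallest singular values of $B_\Omega$ are $\sqrt{1-\sigma_j}$, so Weyl's inequality gives the first claim. Davis--Kahan, applied to the symmetric dilation of $B_\Omega$, bounds the change of the bottom $j$ spectral projector of $B_\Omega^\top B_\Omega$ by $C\eta/g$. The diagonal blocks of this projector are one half of the left and right singular projectors of $\mathbf A$. Undoing $\gamma$ on the landmarks costs at most $2\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}
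Let $A_{ik}=D_i^{-1/2}a_{ik}$. This scalar matrix has norm $1$. By (F1), each kernel sum in its definition equals the corresponding integral up to a factor $1+o(1)$. The factors involving $\alpha$ and $\beta$ cancel, and uniformly
\[
A_{ik}^2=\frac{(1+o(1))\,W_{ik}^2}{nm(\pi\epsilon)^d\,p_X(z_k)\,p_Z(z_k)} .
\]
Hence
\[
\sum_iA_{ik}^2=\frac{1+o(1)}{m(2\pi\epsilon)^{d/2}p_Z(z_k)},\qquad L:=\max_i\sum_kA_{ik}^2\le\frac C{n\epsilon^{d/2}} .
\]
The diagonal blocks of $\mathbf A^\top\mathbf A$ are exactly $\sum_iA_{ik}^2I_q$. The expectation of its off-diagonal part has norm at most $C_0^2\theta^2=o((m\epsilon^{d/2})^{-1})$. Finally, $\mathbf A^\top\mathbf A$ is a sum over $i$ of independent positive semidefinite matrices of norm at most $L$. So (F4) applies with $\sigma^2=L\|\Ex\mathbf A^\top\mathbf A\|$. It bounds the fluctuation by $CR^4\sqrt{m/n}\,(m\epsilon^{d/2})^{-1}$, which is also $o((m\epsilon^{d/2})^{-1})$. \qed

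\end{document}
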